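# Stability Analysis of Noisy Gradient Descent for Deep Linear Networks: Chaos below a Critical Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hypergradients are usually computed by differentiating a training run with its random seed held fixed. Over long runs this is informative only if training does not amplify small perturbations. Existing proofs that training is chaotic rely on a large step size, whereas existing small-noise results give stability. We study noisy gradient descent for deep linear networks with weight decay, and show that at small step size and small noise the outcome depends on the width. Let the depth be at least three, and let the optimal end-to-end map be a well-conditioned $n\times n$ matrix with $n$ large. If the hidden width is at most an explicit multiple of $n$, which grows with the depth, then the top Lyapunov exponent is positive at every sufficiently small noise level. Runs that share a seed separate, and hypergradients grow exponentially. If the width exceeds a larger multiple of $n$, then the exponent is negative and hypergradients converge in law. For three layers and an orthogonal target, the transition occurs at the width ratio $(13+3\sqrt3)/9\approx2.02$.

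## 1 Introduction

Hyperparameter optimization and data selection often differentiate through a training run while its random seed is held fixed [1, 2, 3]. Experiments show that training can amplify tiny perturbations and that the resulting derivatives can explode [1, 4, 5, 6]. The rigorous explanations available concern large step sizes [7, 8]. They leave open whether a network can be chaotic when its steps and its noise are both small and it has already reached the global minimizers. They also leave open which features of the architecture would decide this.

We answer these questions for deep linear networks. Let $\theta=(W_1,\dots,W_L)$ and $X(\theta)=W_L\cdots W_1$. Given a loss $\ell$ and a weight decay $\gamma>0$, the objective is
$$V(\theta)=\ell(X(\theta))+\frac\gamma2|\theta|^2. \tag{1.1}$$
The small-step limit of noisy gradient descent is the Langevin equation
$$d\theta_t=-\nabla V(\theta_t)\,dt+\sqrt{2\varepsilon}\,dB_t. \tag{1.2}$$
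The Brownian path plays the role of the seed. The forward derivatives $J_t=\partial\theta_t/\partial\theta_0$ and $\zeta_t=\partial\theta_t/\partial\gamma$ satisfy
$$\dot J_t=-\nabla^2V(\theta_t)J_t,\qquad \dot\zeta_t=-\nabla^2V(\theta_t)\zeta_t-\theta_t,\qquad J_0=I,\quad\zeta_0=0. \tag{1.3}$$
Their growth is governed by the top Lyapunov exponent $\lambda(\varepsilon)=\lim_{t\to\infty}t^{-1}\log\|J_t\|$.

The minimizers of (1.1) form a manifold, so the exponent at a minimizer is zero when there is no noise. We prove that small noise makes the exponent positive for narrow networks and negative for wide ones. We know of no earlier proof that training a standard neural network is chaotic at arbitrarily small step size and noise, or that width removes this chaos.

The closest results establish stability. Assaraf, Jourdain, Lelièvre and Roux [9] control (1.3) through the smallest eigenvalue of the Hessian. Flandoli, Gess and Scheutzow [10] prove stability at small noise when the minima are nondegenerate, and ask whether gradient systems with additive noise are always locally stable. Gess and Tsatsoulis [11] obtain a negative exponent of order $\varepsilon$ for reaction–diffusion systems whose minima form spheres. Our concern is the behavior of a given training objective at all small noise levels. High dimension is also known to produce instability in isotropic Brownian flows [12, 13], where the noise itself varies in space.

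There are two difficulties: (A) the growth rate depends on the direction of the perturbation, whose stationary law is unknown, and (B) rare excursions could turn a growing perturbation into a rapidly contracting direction. For (A), we show that second moments evolve under a self-adjoint operator, compute an exact trace formula for it, and construct a metric that expands in every tangent direction. For (B), we construct a subsolution of the Poisson equation for the joint process of the parameters and their forward derivative.

Several tools are borrowed. Reduction to the minimizers by the limit map of the gradient flow is due to Katzenberger [14], and was applied to SGD in [15]. The reduced dynamics is a gradient Brownian flow, whose derivative is classically described by the second fundamental form [16]. Logarithmic test functions for derivative and two-point processes go back to [17, 18].

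Section 2 gives the assumptions and the main theorems, and Section 3 describes the minimizers. Section 4 contains the second moment analysis. Section 5 constructs the test functions, which are used in Section 6 to study $t\to\infty$. Section 7 locates the transition for three layers. Appendix A collects calculations on the second fundamental form.

## 2 Network Architecture and Assumptions

### 2.1 Deep linear network

The input and output have dimension $n$, and the hidden layers have width $N=n+m\ge n$. Thus $W_1$ is $N\times n$, $W_L$ is $n\times N$, and the other layers are $N\times N$. The parameter space is denoted by $\Theta$. We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for operator norms. Throughout, $L\ge3$.

**Assumption 2.1.**

1. The loss $\ell$ is smooth and nonnegative. Its derivatives of order at most two have polynomial growth, and $\langle X,\nabla\ell(X)\rangle$ is bounded below.
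2. The function $\bar\ell(X)=\ell(X)+\frac{\gamma L}{2}\operatorname{tr}(X^\top X)^{1/L}$ has a unique global minimizer $X_*$. The singular values of $X_*$ lie in $[1,K]$, and $\nabla^2\bar\ell(X_*)$ is positive definite.

Rescaling $\theta$ and time reduces any invertible $X_*$ with condition number at most $K$ to this normalization.

**Example 2.2.** Consider least squares regression with inputs that span $\mathbb R^n$ and an invertible least squares solution. The loss is strongly convex, and the penalty in $\bar\ell$ is nonnegative and smooth near that solution. Hence Assumption 2.1 holds, after rescaling, for all small $\gamma$.

### 2.2 Forward derivatives

Assumption 2.1 gives $\langle\theta,\nabla V(\theta)\rangle\ge\gamma|\theta|^2-C$. We use the following standard consequences [17, 19].

From every initial point, (1.2) has a global solution with positive transition densities and moments bounded in time. Its law converges in total variation to $\pi_\varepsilon\propto e^{-V/\varepsilon}$. The ergodic theorem holds for continuous functions of polynomial growth.

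By the multiplicative ergodic theorem [20], $\lambda(\varepsilon)$ exists almost surely and is deterministic. This holds from every initial point, because $\theta_1$ has a density and $J_1$ is invertible.

**Definition 2.3.** Training is *chaotic at rate* $r>0$ if there is $\delta>0$ such that the following hold for all sufficiently small $\varepsilon>0$ and every $\theta_0$.

1. For each $v\ne0$, almost surely $\liminf_t t^{-1}\log|J_tv|\ge r\varepsilon$.
2. If $\theta'_t$ solves (1.2) with the same Brownian path and $\theta_0'\ne\theta_0$, then $\limsup_t|\theta_t-\theta_t'|\ge\delta$ almost surely, and
$$\liminf_{t\to\infty}\frac1t\int_0^t\mathbb P(|\theta_s-\theta'_s|>\delta)\,ds>0.$$
3. Almost surely, $\lim_t t^{-1}\log|\zeta_t|\ge r\varepsilon$ and $\limsup_t t^{-1}\log|\partial_\gamma X(\theta_t)|\ge r\varepsilon$.

Training is *stable at rate* $r>0$ if, for all sufficiently small $\varepsilon>0$, we have $\lambda(\varepsilon)\le-r\varepsilon$ and $(\theta_t,\zeta_t)$ converges in law to a limit independent of $\theta_0$.

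The distance $\delta$ does not shrink with the noise. Property 3 says that the instability reaches the predictions of the network as well as its weights.

### 2.3 Main results

**Theorem 2.4.** *Let Assumption 2.1 hold. There are positive constants $c,C,n_0,\rho_+$, depending only on $L$ and $K$, with the following properties.*

*(a) If $n\ge n_0$ and*
$$N\le(1+\kappa)n,\qquad \kappa=\frac{(L-1)(L-2)}{LK^2},$$
*then training is chaotic at rate $cn$, and $cn\varepsilon\le\lambda(\varepsilon)\le Cn\varepsilon$ for all small $\varepsilon$.*

*(b) If $N\ge\rho_+n$, then training is stable at rate $cN$.*

**Theorem 2.5.** *Let Assumption 2.1 hold with $L=3$ and $K=1$, and let $N/n\to\rho\in[1,\infty)$ as $n\to\infty$. Put*
$$\rho_*=\frac{13+3\sqrt3}{9}.$$
*For all large $n$, training is chaotic at rate $c(\rho)n$ if $\rho<\rho_*$, and stable at rate $c(\rho)n$ if $\rho>\rho_*$. Here $c(\rho)>0$.*

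The same transition occurs for the stochastic gradient Langevin algorithm [21]. Suppose that $\ell$ is the mean of finitely many smooth minibatch losses $\ell_j$. Explicit schemes can diverge for superquadratic objectives, so we truncate far from the minimizers. Let $\chi:\Theta\to[0,1]$ be smooth, compactly supported, and equal to one on $\{\gamma|\theta|^2/2\le\min V+1\}$. Set $V_j=\chi\,(\ell_j\circ X)+\gamma|\theta|^2/2$ and
$$\theta_{k+1}=\theta_k-\tau\nabla V_{j_k}(\theta_k)+\sqrt{2\varepsilon\tau}\,Z_k. \tag{2.1}$$
The $j_k$ are uniform, the $Z_k$ are standard Gaussian, and all are independent. Let $J_k=\partial\theta_k/\partial\theta_0$.

**Theorem 2.6.** *Consider any case of Theorem 2.4 or 2.5, with its rate $r$. The following hold almost surely for all small $\varepsilon$ and all $\tau<\tau_0(\varepsilon)$.*

*In the chaotic cases, $\liminf_k(k\tau)^{-1}\log|J_kv|\ge r\varepsilon/2$ for each $v\neq0$. Two runs of (2.1) with distinct initial points and the same $(j_k,Z_k)$ satisfy $\limsup_k|\theta_k-\theta_k'|\ge\delta$.*

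*In the stable cases, $\limsup_k(k\tau)^{-1}\log\|J_k\|\le-r\varepsilon/2$.*

**Remark 2.7.** The admissible range of $\varepsilon$ depends on the whole objective, including $n$, and we do not estimate it. Outside Theorem 2.5, we do not determine the behavior between the two widths in Theorem 2.4.

## 3 The Manifold of Minimizers

In Sections 3 and 4 and in Appendix A, the constants $c,C$ depend only on $L$ and $K$, and on $\rho$ when a bound $N\le\rho n$ is assumed.

### 3.1 Symmetries

After rotating the input and output, we may assume $X_*=S^L$, where $S=\operatorname{diag}(s_1,\dots,s_n)$ and $1\le s_i\le K^{1/L}$. Set $s_i=0$ for $i>n$, and pad $W_1,W_L$ with zeros when convenient. Let $\theta_*$ be the point whose layers all equal $\operatorname{diag}(s_1,\dots,s_N)$.

Tuples $g=(g_1,\dots,g_{L-1})$ of invertible $N\times N$ matrices, and tuples $a$ of arbitrary $N\times N$ matrices, act on $\Theta$ by
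$$(g\theta)_l=g_lW_lg_{l-1}^{-1},\qquad(a\theta)_l=a_lW_l-W_la_{l-1},$$
with $g_0=g_L=I$ and $a_0=a_L=0$. We regard $a$ as an operator on $\Theta$, so $ab$ denotes composition. This operator is skew, respectively symmetric, when all the $a_l$ are. The objective is invariant under $O(N)^{L-1}$. The orbit of $\theta_*$ is
$$M=\{W_l=U_lSU_{l-1}^\top:\ U_l^\top U_l=I_n,\ U_0=U_L=I_n\}.$$
On $M$ the frames are the functions $U_l=W_l\cdots W_1S^{-l}$. Let $T$ be the tangent space at $\theta_*$, let $P$ be the projection onto $T$, and let $P^\perp=I-P$. The next proof uses the familiar balancing relations of deep linear networks [22].

**Lemma 3.1.** *The set of global minimizers of $V$ is $M$, and $\ker\nabla^2V(\theta_*)=T$.*

*Proof.* Minimize $|\theta|^2$ among the factorizations of a fixed invertible $X$. Differentiating along $e^{tp}\theta$, for symmetric tuples $p$, gives $W_lW_l^\top=W_{l+1}^\top W_{l+1}$. Successive polar decompositions then give $W_l=U_l\tilde SU_{l-1}^\top$, with $U_0=I$, $\tilde S\succ0$ and $X=U_L\tilde S^L$. Thus the minimum is $L\operatorname{tr}(X^\top X)^{1/L}$, and for $X=X_*$ it is attained exactly on $M$. By density, $V\ge\bar\ell\circ X$ everywhere. This proves the first claim.

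Both $\bar\ell\circ X$ and $V-\bar\ell\circ X$ are smooth near $\theta_*$ and minimal there. A vector $u$ in the kernel of the Hessian therefore satisfies $DX(\theta_*)u=0$.

Every such vector has the form $a\theta_*+w$, where $w$ is supported on the lower right $m\times m$ blocks. Indeed, the vectors $a\theta_*$ fill the off-diagonal blocks. In the upper left blocks they fill a space of dimension $(L-1)n^2$, which is the kernel of $DX$ there.

The skew part of $a$ contributes a vector of $T$. After removing it, $u=p\theta_*+w$ with $p$ symmetric and $p\theta_*\perp w$. The product is constant along $e^{tp}(\theta_*+tw)$, so
$$0=\langle u,\nabla^2V(\theta_*)u\rangle=\gamma(|u|^2+|p\theta_*|^2).$$
Hence $u=0$. ∎

**Notation 3.2 (Tangent coordinates).** Let $\mathfrak m$ consist of the skew tuples whose lower right $m\times m$ blocks vanish. A *pair* is a set $\{i,j\}$ with $i\ne j$ and $\min(i,j)\le n$. If the only nonzero entries of $a$ are $(a_l)_{ij}=-(a_l)_{ji}=\alpha_l$, then
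$$|a\theta_*|^2=\sum_{l=1}^L\big[(s_j\alpha_l-s_i\alpha_{l-1})^2+(s_i\alpha_l-s_j\alpha_{l-1})^2\big]. \tag{3.1}$$
This tridiagonal form also appears in [23]. It lies between $c|\alpha|^2$ and $C|\alpha|^2$, and we denote its inverse matrix by $\Sigma^{ij}$. The space $T$ is the orthogonal sum of the corresponding spaces $T_{ij}\cong\mathbb R^{L-1}$.

Define $\omega:\Theta\to\mathfrak m$ by $\omega(e)\theta_*=Pe$. If $Z$ is standard Gaussian in $\Theta$, the pair components of $\omega(Z)$ are independent, with covariances $\Sigma^{ij}$. Put
$$\mathcal C=\mathbb E\,\omega(Z)^2,\qquad h=\mathcal C\theta_*,\qquad \mathrm{II}(v,v')=P^\perp\omega(v)v'\quad(v,v'\in T).$$
The symmetric form $\mathrm{II}$ is the second fundamental form of $M$. The layers of $h$ are diagonal, so $h\perp T$.

### 3.2 The limit map

The gradient flow started at $\theta$ near $M$ converges to a point $\Phi(\theta)\in M$, and $\Phi$ is smooth near $M$. This holds for every smooth function whose minimizers form a compact manifold with positive definite normal Hessian [24, 25]. The map $\Phi$ is constant along the flow and commutes with $O(N)^{L-1}$.

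**Lemma 3.3.** *At $\theta_*$ we have $D\Phi=P$, $\Delta\Phi=h$, and $D^2\Phi[v,\cdot]=[\omega(v),P]$ for $v\in T$. If $x,y\in T^\perp$ are eigenvectors of $H=\nabla^2V(\theta_*)$ with eigenvalues $\mu,\mu'$, then $D^2\Phi[x,y]\in T$ and*
$$\langle v,D^2\Phi[x,y]\rangle=\frac{\mu-\mu'}{\mu+\mu'}\langle x,\omega(v)y\rangle,\qquad v\in T. \tag{3.2}$$

*Proof.* Differentiating $D\Phi\,\nabla V=0$ gives $D\Phi\,H=0$. Since $\Phi$ is the identity on $M$, its derivative there is the tangent projection. Differentiating that projection along the orbit gives $[\omega(v),P]$.

A second differentiation of $D\Phi\,\nabla V=0$ gives
$$(\mu+\mu')D^2\Phi[x,y]=-P\,D^2(\nabla V)[x,y].$$
The derivative of the Hessian along $v\in T$ is $[\omega(v),H]$, which yields (3.2). In particular $D^2\Phi[x,x]=0$. Summing over an orthonormal eigenbasis gives $\Delta\Phi=P^\perp\mathcal C\theta_*=h$. ∎

## 4 Second Moment Analysis

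A *metric* is a smooth field $q_x$, $x\in M$, of positive semidefinite operators on $\Theta$ whose kernel is the normal space at $x$. Near $M$, define
$$F_q(\theta,v)=\langle D\Phi(\theta)v,\ q_{\Phi(\theta)}D\Phi(\theta)v\rangle.$$
This quantity is conserved by the noiseless dynamics of $(\theta_t,J_tv)$. Under (1.2) its drift is therefore $\varepsilon\Delta F_q$. Here and below, $\Delta$ acts on $\theta$ only.

**Definition 4.1.** A metric is *$\Lambda$-bounded* if $\frac12\Delta F_q\le\Lambda F_q$ for all $\theta\in M$ and tangent $v$. It is *$\Lambda$-expanding* if the following hold at every $\theta\in M$.

- (E1) For every nonzero tangent $v$, $\ \frac12\Delta\log F_q\ge\Lambda$.
- (E2) For every nonzero normal $v$, the operator $Y=q_\theta^{1/2}D^2\Phi[\cdot,v]$ satisfies $|Y|^2>2\|Y\|^2$.

Condition (E2) will ensure that the noise moves perturbations out of the contracting normal space.

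### 4.1 The second moment operator

Sums over $e$ run through an orthonormal basis adapted to $T\oplus T^\perp$. Define operators $\Gamma_e$ and $\mathcal D$ on $T$ by
$$\Gamma_ev=-P\omega(e)v-P\omega(v)P^\perp e,$$
$$\langle v',\mathcal Dv\rangle=\langle v',\mathcal Cv\rangle+2\sum_{e\in T}\langle\mathrm{II}(e,v'),\mathrm{II}(e,v)\rangle-\langle\mathrm{II}(v,v'),h\rangle.$$
For tangent $e$, the operator $\Gamma_e$ is skew. For normal $e$ it is symmetric, with $\langle v',\Gamma_ev\rangle=\langle e,\mathrm{II}(v,v')\rangle$. Consequently
$$\mathcal Aq=\sum_e\Gamma_e^\top q\,\Gamma_e+\tfrac12(q\mathcal D+\mathcal Dq)$$
is self-adjoint for the trace inner product.

Let $\mathcal Q$ be the space of symmetric operators on $T$ that commute with the stabilizer $O(m)^{L-1}$ of $\theta_*$, and with simultaneous conjugation of all layers by diagonal sign matrices. The definitions above respect these symmetries. Hence $\mathcal D\in\mathcal Q$, and $\mathcal A$ preserves $\mathcal Q$.

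Elements of $\mathcal Q$ are block diagonal with respect to the spaces $T_{ij}$. Each $q\in\mathcal Q$ extends along $M$ by $q_{g\theta_*}=gqPg^\top$. For these fields it suffices to check Definition 4.1 at $\theta_*$.

**Lemma 4.2.** *For $q\in\mathcal Q$ and $v\in T$, at $\theta_*$,*
$$\partial_eF_q=2\langle qv,\Gamma_ev\rangle,\qquad\tfrac12\Delta F_q=\langle v,(\mathcal Aq)v\rangle. \tag{4.1}$$
*Moreover $\|\omega(e)\|+\|\Gamma_e\|\le C|e|$, $\ \|\mathcal D\|+\|\mathcal AI\|\le CN$, and*
$$\operatorname{tr}\mathcal AI=2|\mathrm{II}|^2-|h|^2. \tag{4.2}$$

*Proof.* Locally write $\Phi(\theta)=g(\theta)\theta_*$, where $g=\exp a(\theta)$ and $a(\theta)\in\mathfrak m$. At $\theta_*$ we have $\partial_eg=\omega(e)$ and $\Delta g=\mathcal C+\Delta a$. Since $\Delta\Phi=h$, it follows that
$$\Delta a(\theta_*)=0. \tag{4.3}$$
The vector $w=g^\top D\Phi\,v$ lies in $T$, and $F_q=\langle w,qw\rangle$. Equivariance gives $\partial_v\Delta\Phi=\omega(v)h$. By Lemma 3.3,
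$$\partial_ew=\Gamma_ev,\qquad\Delta w=P\Big(\mathcal Cv-2\sum_{e\in T}\omega(e)\mathrm{II}(e,v)+\omega(v)h\Big)=\mathcal Dv.$$
This proves (4.1).

By (3.1), the matrices of $\omega(e)$ have Frobenius norm at most $C|e|$. This bounds $\omega(e)$ and $\Gamma_e$. For $a=\omega(Z)$, the matrices $\mathbb E\,a_l^\top a_l$ and $h_l$ are diagonal, with entries bounded by $CN$. Thus $\|\mathcal C\|\le CN$ and $|\omega(v)h|\le CN|v|$. Finally,
$$\sum_e|\Gamma_ev|^2=\sum_{e\in T}\big(|P\omega(e)v|^2+|\mathrm{II}(e,v)|^2\big)=-\langle v,\mathcal Cv\rangle.$$
The remaining bounds and (4.2) follow. ∎

### 4.2 The trace formula

For $i\le n$ define
$$\varphi_{l,i}=\sum_{j\le n,\ j\ne i}\ \frac{\sum_{p=l}^{L-1}(s_i/s_j)^{2p}}{\sum_{p=0}^{L-1}(s_i/s_j)^{2p}}.$$

**Lemma 4.3.** *For some $0\le E\le CN^2$,*
$$\operatorname{tr}\mathcal AI=E+\sum_{i\le n}\frac1{2s_i^2}\Big[\sum_{l=2}^{L-1}(m+\varphi_{l,i})(m+\varphi_{L+1-l,i})-(L-1)m(m-1)\Big]. \tag{4.4}$$
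*In particular, $\operatorname{tr}\mathcal AI\ge cn^3$ when $n\ge2$ and $m\le\kappa n$.*

*Proof.* Let $a,b$ be independent copies of $\omega(Z)$. For $x,y,z$ in a basis of $\mathfrak m$ that is orthonormal for (3.1), put $t_{xyz}=\langle xy\theta_*,z\theta_*\rangle=-t_{xzy}$. Let $\sigma_1=\sum t_{xyz}^2$ and $\sigma_2=\sum t_{xyz}t_{yxz}$. Then
$$\mathbb E|ab\theta_*|^2=|\mathrm{II}|^2+\sigma_1,\qquad\mathbb E\langle ab\theta_*,ba\theta_*\rangle=|\mathrm{II}|^2+\sigma_2.$$

We evaluate $\mathbb E\langle[b,[b,a]]\theta_*,a\theta_*\rangle$ in two ways. Expanding $[b,[b,a]]=bba-2bab+abb$ gives
$$|\mathrm{II}|^2-\sigma_1+2\sigma_2-|h|^2.$$
Alternatively, split $[b,a]$ into its part in $\mathfrak m$ and its lower right blocks $k_l$. The first part contributes
$$\sum(t_{yxz}-t_{xyz})(t_{yzx}-t_{zyx})=-\sigma_1+3\sigma_2.$$
Let $\hat a_l,\hat b_l$ be the lower left blocks of $a_l,b_l$. Their entries are independent, with variance $1/(2s_i^2)$ in column $i$, and $k_l=\hat a_l\hat b_l^\top-\hat b_l\hat a_l^\top$. The second part therefore contributes $-E_0$, where
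$$E_0=2\sum_l\mathbb E\operatorname{tr}(S^2\hat a_l^\top k_l\hat b_l)=(L-1)m(m-1)\sum_{i\le n}\frac1{2s_i^2}.$$
Comparing the two evaluations and using (4.2), we obtain
$$\operatorname{tr}\mathcal AI=\mathbb E\langle ab\theta_*,ba\theta_*\rangle-E_0.$$

Now expand $(ab\theta_*)_l=a_l(b\theta_*)_l-(b\theta_*)_la_{l-1}$, and likewise $(ba\theta_*)_l$. Independence of the pairs gives
$$\mathbb E\langle a_l(b\theta_*)_l,\ b_l(a\theta_*)_l\rangle=\sum_{i,j}\big(\mathbb E[(a_l)_{ij}(a\theta_*)_{l,ji}]\big)^2.$$
The product of the two right multiplications is a similar sum of squares. These terms make up $E$. The two mixed terms sum to $2\operatorname{tr}(F_l^+F_l^-)$, where
$$F_l^+=\mathbb E[a_l^\top(a\theta_*)_l],\qquad F_l^-=-\mathbb E[a_{l-1}(a\theta_*)_l^\top].$$
These matrices are diagonal, and $F_L^+=F_1^-=0$. For $2\le l\le L-1$,
$$(F_l^+)_{ii}=\sum_j(s_i\Sigma^{ij}_{ll}-s_j\Sigma^{ij}_{l,l-1}),\qquad(F_l^-)_{ii}=\sum_j(s_i\Sigma^{ij}_{l-1,l-1}-s_j\Sigma^{ij}_{l,l-1}).$$

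For $i\le n<j$ we have $\Sigma^{ij}=I/(2s_i^2)$. For $i,j\le n$, put $u=s_i/s_j$ and $[k]=\sum_{p=0}^{k-1}u^{k-1-2p}$. Inverting (3.1) gives
$$\Sigma^{ij}_{ll'}=\frac{[l][L-l']}{2s_is_j[L]},\qquad l\le l'.$$
Using $u[l]-[l-1]=u^l$, we find for $i\le n$ that
$$(F_l^+)_{ii}=\frac{m+\varphi_{l,i}}{2s_i},\qquad(F_l^-)_{ii}=\frac{m+\varphi_{L+1-l,i}}{2s_i}.$$
The entries with $i>n$ vanish. This proves (4.4).

The powers in each fraction defining $\varphi_{l,i}$ differ by a factor of at most $K^2$. Hence $\varphi_{l,i}\ge(n-1)(L-l)/(LK^2)$. The bracket in (4.4) is thus at least
$$m\big(\kappa(n-1)+L-1-m\big)+cn^2\ \ge\ m(\kappa n-m)+cn^2.\qquad∎$$

### 4.3 An expanding metric for narrow networks

Lemma 4.3 shows growth on average over directions. The next lemma transfers it to every direction.

**Lemma 4.4.** *The semigroup $e^{t\mathcal A}$ preserves positive semidefiniteness. If $N\le\rho n$ and $n$ is large, then every positive semidefinite $q\in\mathcal Q$ satisfies*
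$$e^{\mathcal A/n}q\succeq cn^{-2}(\operatorname{tr}q)I.$$

*Proof.* Expand $e^{t\mathcal A}$ by Duhamel's formula around $\mathcal S_tq=e^{t\mathcal D/2}qe^{t\mathcal D/2}$. Every term preserves positivity. Keep only the term of order $L+1$, and within it only $\mathcal Tq=\sum_{e\in T^\perp}\Gamma_eq\Gamma_e$. This gives
$$e^{\mathcal A/n}q\succeq\int_{t_0+\dots+t_{L+1}=1/n}\mathcal S_{t_0}\mathcal T\mathcal S_{t_1}\cdots\mathcal T\mathcal S_{t_{L+1}}q.$$
The simplex has volume $cn^{-L-1}$.

Both sides are block diagonal, so it suffices to test a unit vector $v$ in one block $T_{p_0}$. The integrand becomes a sum over sequences of pairs $p_1,\dots,p_{L+1}$ of nonnegative terms $\operatorname{tr}(q_{p_{L+1}}Q)$. Here $Q\succeq0$ acts on $T_{p_{L+1}}$. Its range is spanned by the vectors obtained from $v$ by alternately applying $e^{t_k\mathcal D/2}$ and an operator $\Gamma_e$, $e\in T^\perp$, followed by projection onto the next block.

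Fix the last pair. Choose indices $i_0\in p_0$ and $i_L\in p_{L+1}$, both at most $n$. Retain the sequences $p_k=\{i_{k-1},i_k\}$, $1\le k\le L$, in which $i_1,\dots,i_{L-1}\le n$ are distinct and lie outside $p_0\cup p_{L+1}$. There are at least $cn^{L-1}$ of them.

If $\mathcal U$ is the span before a step, then the orthogonal complement $\mathcal W$ of the next span satisfies $\mathrm{II}(\mathcal U,\mathcal W)=0$. By Lemma A.1(a) and (b), the span is nonzero after the first step. Each of the next $L-1$ steps raises its dimension until it is full, and it remains full after the last step. Thus $Q\succ0$.

The matrix $Q$ depends continuously on $v$, on at most $L+3$ of the numbers $s_i$, and on the relevant blocks of $e^{t_k\mathcal D/2}$. Since $\|\mathcal D\|\le Cn$, these blocks lie in a fixed compact set of invertible matrices. Compactness gives $Q\succeq cI$, uniformly in $n$. Summing over the retained sequences and the last pair proves the claim. ∎

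**Lemma 4.5.** *Suppose that $N\le\rho n$, and that $q\in\mathcal Q$ satisfies $c_1I\preceq q\preceq c_1^{-1}I$ and $\mathcal Aq\succeq c_1nq$. If $n$ is large in terms of $L,K,\rho,c_1$, then $q$ is $(c_1n/2)$-expanding.*

*Proof.* Constants here may also depend on $c_1$. By (4.1),
$$\tfrac12\Delta\log F_q=\frac{\langle v,(\mathcal Aq)v\rangle}{\langle v,qv\rangle}-\frac{2\sum_e\langle qv,\Gamma_ev\rangle^2}{\langle v,qv\rangle^2}.$$
Since $\Gamma_e$ is linear in $e$, the sum equals $\sup_{|e|=1}\langle qv,\Gamma_ev\rangle^2\le C|v|^4$. The right side is therefore at least $c_1n-C$, which proves (E1).

Let $\xi$ be a unit normal vector. On $T$, the operator $D^2\Phi[\cdot,\xi]$ equals $\Gamma_\xi$. Lemma A.2 then gives $|Y|^2\ge cn$.

To bound $\|Y\|$, order the normal eigenvalues $\mu_a$ of $H$ increasingly. The multiplier in (3.2) is
$$\operatorname{sign}(a-b)\Big(1-\frac2{1+e^{|\log\mu_a-\log\mu_b|}}\Big).$$
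Such multipliers are studied in [26]. The function $2/(1+e^{|x|})$ is positive definite by Pólya's criterion and equals one at zero. Entrywise multiplication by the corresponding matrix is therefore a contraction in operator norm. Entrywise multiplication by $\operatorname{sign}(a-b)$ has norm $O(\log\dim\Theta)$, as one sees by splitting each triangle into dyadic blocks. Together with $\|\omega(v)\|\le C|v|$ and $\|\Gamma_\xi\|\le C$, this gives $\|Y\|\le C\log n$. Hence (E2) holds for large $n$. ∎

**Proposition 4.6.** *If $N\le(1+\kappa)n$ and $n\ge n_0$, there is a $cn$-expanding metric.*

*Proof.* The dimension of $T$ is of order $n^2$. Self-adjointness, Jensen's inequality and Lemma 4.3 give
$$\operatorname{tr}e^{t\mathcal A}I\ge(\dim T)\exp\Big(\frac{t\operatorname{tr}\mathcal AI}{\dim T}\Big)\ge cn^2e^{cnt}.$$
By Lemma 4.4, there is $t_*=C/n$ with $e^{t_*\mathcal A}I\succeq3I$. Put $\Lambda=1/t_*$ and
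$$q=\Lambda\int_0^{t_*}e^{-\Lambda t}e^{t\mathcal A}I\,dt.$$
Then $(\mathcal A-\Lambda)q=\Lambda(e^{-1}e^{t_*\mathcal A}I-I)\succeq0$. Positivity of the semigroup and $\|\mathcal AI\|\le Cn$ give $e^{-Cnt}I\preceq e^{t\mathcal A}I\preceq e^{Cnt}I$. Hence $cI\preceq q\preceq CI$, and Lemma 4.5 applies. ∎

### 4.4 A contracting metric for wide networks

For a smooth map $\Psi$ on $M$ and a tangent vector $v$, the product rule gives
$$\tfrac12\Delta|D(\Psi\circ\Phi)v|^2=\mathbb E\big|\partial_v\big(D(\Psi\circ\Phi)Z\big)\big|^2+\langle\partial_v\Psi,\partial_v\Delta(\Psi\circ\Phi)\rangle. \tag{4.5}$$
The derivatives $\partial_v$ on the right are taken along $M$. We apply (4.5) to the frames $U_l$.

Let $\omega^0$ be the map $\omega$ of the square network $N=n$, and put $Y_l=\frac12(Z_lU_{l-1}+Z_{l+1}^\top U_{l+1})$. Notation 3.2, (4.3) and equivariance show that, on $M$,
$$D(U_l\circ\Phi)Z=(I-U_lU_l^\top)Y_lS^{-1}+U_l\,\omega_l^0\big((U_r^\top Z_rU_{r-1})_{r=1}^L\big), \tag{4.6}$$
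$$\Delta(U_l\circ\Phi)=-U_l\operatorname{diag}\Big(\frac m{2s_i^2}+\sum_{j\le n,\ j\ne i}\Sigma^{ij}_{ll}\Big)_{i\le n}. \tag{4.7}$$

**Proposition 4.7.** *There is a $\Lambda$-bounded metric with $\Lambda=-cm+C(\sqrt{mn}+n)$.*

*Proof.* Let $\beta_l=l(L-l)$ and take $F_q=\sum_l\beta_l|D(U_l\circ\Phi)v|^2$. Write $\dot U_l=\partial_vU_l$, with columns $\dot U_{l,i}$. By (3.1), $\sum_l|\dot U_l|^2$ is comparable to $|v|^2$.

The derivative of (4.6) along $v$ contains the term
$$R_l=\tfrac12(I-U_lU_l^\top)(Z_l\dot U_{l-1}+Z_{l+1}^\top\dot U_{l+1})S^{-1},$$
whose second moment is
$$\mathbb E|R_l|^2=\sum_{i\le n}\frac m{4s_i^2}\big(|\dot U_{l-1,i}|^2+|\dot U_{l+1,i}|^2\big).$$
Every other term is a bounded linear image of one of $\dot U(U^\top ZU)$, $\dot U^\top ZU$, $U^\top Z\dot U$ or $\dot U\omega_l^0$, with suitable layer indices and possibly with $Z$ transposed. Each has second moment at most $Cn|v|^2$.

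By (4.5), (4.7) and the Cauchy–Schwarz inequality,
$$\tfrac12\Delta F_q\le\sum_{l,i}\frac m{4s_i^2}(\beta_{l-1}+\beta_{l+1}-2\beta_l)|\dot U_{l,i}|^2+C(\sqrt{mn}+n)|v|^2.$$
The second difference of $\beta$ equals $-2$, which completes the proof. ∎

## 5 Poisson Inequalities

From now on, constants may depend on $V$ but not on $\varepsilon$. Let $H(\theta,z)=\int_0^1\nabla^2V(\theta+sz)\,ds$. For $\nu\in\{0,1\}$ define
$$\mathcal L_\nu=\varepsilon\Delta-\nabla V(\theta)\cdot\nabla_\theta-\big(H(\theta,\nu v)v\big)\cdot\nabla_v.$$
The operator $\mathcal L_0$ generates $(\theta_t,J_tv)$, and $\mathcal L_1$ generates $(\theta_t,\theta_t'-\theta_t)$.

A solution of the Poisson equation $\mathcal L_0G=\lambda$ with $G-\log|v|$ bounded would identify the exponent. We construct subsolutions and supersolutions instead. Call $G$ *admissible* if
$$G(\theta,v)=\log|v|+\psi(\theta,\nu v,v/|v|)$$
for a smooth, compactly supported function $\psi$.

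Let $d(\theta)=\operatorname{dist}(\theta,M)$, and let $\mu_0>0$ be the smallest normal eigenvalue of the Hessian on $M$. Lemma 3.1 and Laplace's method give, for fixed $\delta,p>0$,
$$\int d(\theta)^2\,\pi_\varepsilon(d\theta)=O(\varepsilon),\qquad\int_{\{d>\delta\}}(1+|\theta|)^p\,\pi_\varepsilon(d\theta)=O(e^{-c/\varepsilon}). \tag{5.1}$$

**Proposition 5.1.** *Suppose that there is a $\Lambda$-expanding metric, and let $0<\Lambda'<\Lambda$. There is $\delta>0$ with the following property. For all small $\varepsilon$ and $\nu\in\{0,1\}$, there are an admissible $G$, a continuous $f$ of polynomial growth, and constants $C_\varepsilon,p$ such that*
$$\mathcal L_\nu G\ge f(\theta)-C_\varepsilon(1+|\theta|+|v|)^p\,\mathbf 1_{\{\nu|v|>\delta\}},\qquad\int f\,d\pi_\varepsilon\ge\Lambda'\varepsilon.$$

*Proof.* Put $\sigma=(\Lambda-\Lambda')/4$, $z=\nu v$ and $\hat v=v/|v|$. We first work on the compact set $\mathcal K_\delta=\{d(\theta)\le\delta,\ |z|\le\delta,\ |\hat v|=1\}$. Define
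$$w(\theta,z,\hat v)=q_{\Phi(\theta)}^{1/2}\int_0^1D\Phi(\theta+sz)\hat v\,ds,\qquad Y=D_\theta w.$$
For $\nu=1$ we have $|v|w=q_{\Phi(\theta)}^{1/2}(\Phi(\theta+v)-\Phi(\theta))$. For $\nu=0$ we have $|v|w=q_{\Phi(\theta)}^{1/2}D\Phi(\theta)v$. In both cases, the first-order part of $\mathcal L_\nu$ annihilates $|v|w$.

For a constant $\eta>0$ chosen below, let $G_1=\log|v|+\frac12\log(|w|^2+\eta\varepsilon)$. Then
$$\frac{\mathcal L_\nu G_1}{\varepsilon}=\frac{|Y|^2+\langle w,\Delta w\rangle-\eta\langle\hat v,H\hat v\rangle}{|w|^2+\eta\varepsilon}-\frac{2|Y^\top w|^2}{(|w|^2+\eta\varepsilon)^2}. \tag{5.2}$$

*Step 1: nearly normal directions.* When $\theta\in M$ and $z=0$, the vector $w$ vanishes exactly for normal $\hat v$. By (E2) and compactness, there are $c_0,w_0,\delta>0$ such that
$$|Y|^2-2\|Y\|^2-|w||\Delta w|\ge2c_0\qquad\text{on }\mathcal K_\delta\cap\{|w|\le w_0\}.$$
Decrease $w_0$ so that $c_0\ge2\Lambda w_0^2$. Then fix $\eta$ with $\eta\|H\|\le\min(c_0,\sigma w_0^2)$ on $\mathcal K_\delta$. In this region, (5.2) is at least $\Lambda$ once $\eta\varepsilon\le w_0^2$.

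*Step 2: the other directions.* Let $y=|P^\perp_{\Phi(\theta)}\hat v|^2$, where $P_x^\perp$ is the normal projection at $x\in M$. On $\{|w|\ge w_0\}$, the expression (5.2) is at least $\Delta\log|w|-\sigma-O(\varepsilon)$.

By (E1) and continuity, after decreasing $\delta$ there is $y_0>0$ such that $\Delta\log|w|\ge\Lambda-\sigma$ whenever $y\le y_0$. We may also arrange that $y\le1-y_0$ throughout this region. Since $\Delta\log|w|$ is bounded there, the two steps give a constant $C_0$ such that, on all of $\mathcal K_\delta$,
$$\mathcal L_\nu G_1\ge\varepsilon\big(\Lambda-2\sigma-O(\varepsilon)-C_0\,y(1-y)\big).$$

*Step 3: a corrector.* On $\mathcal K_\delta$ we have $H(\theta,z)=\nabla^2V(\Phi(\theta))+O(\delta)$. Hence
$$\mathcal L_\nu y\le-2\mu_0\,y(1-y)+C(\delta+\varepsilon).$$
Set $G_2=G_1-\varepsilon C_0y/(2\mu_0)$. Decreasing $\delta$ once more does not affect $C_0$. We obtain $\mathcal L_\nu G_2\ge\varepsilon(\Lambda-3\sigma)$ on $\mathcal K_\delta$ for small $\varepsilon$, with $\delta$ independent of $\varepsilon$.

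*Step 4: a cutoff.* Multiply $G_2-\log|v|$ by a fixed smooth cutoff in $(\theta,z)$ that equals one near $\mathcal K_\delta$. This defines $\psi$, whose derivatives of order at most two are $O(1/\varepsilon)$. Thus $|\mathcal L_\nu G|\le C\varepsilon^{-1}(1+\|H\|)$ everywhere. Take
$$f=\varepsilon(\Lambda-3\sigma)-C\varepsilon^{-1}(1+|\theta|)^p\,\phi(\theta),$$
where $\phi:\Theta\to[0,1]$ is continuous, vanishes for $d\le\delta/2$, and equals one for $d\ge\delta$. The bound on $\int f\,d\pi_\varepsilon$ follows from (5.1). ∎

**Proposition 5.2.** *Suppose that there is a $\Lambda$-bounded metric, and let $\Lambda'>\Lambda$. For all small $\varepsilon$ there are an admissible $G$ and a continuous $f$ of polynomial growth such that $\mathcal L_0G\le f(\theta)$ and $\int f\,d\pi_\varepsilon\le\Lambda'\varepsilon$.*

*Proof.* Near $M$, put $v^\perp=P^\perp_{\Phi(\theta)}v$ and $F=F_q+\eta|v^\perp|^2$, where $0<\eta<1$. We have $|v|^2\le C_1(F_q+|v^\perp|^2)$. Comparing with the point $\Phi(\theta)$ gives
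$$\mathcal L_0F\le-2\eta\mu_0|v^\perp|^2+C\eta d\,|v^\perp||v|+\varepsilon\big(2\Lambda F+C|v^\perp||v|+C(d+\eta)|v|^2\big).$$
By Young's inequality,
$$\mathcal L_0F\le2\Lambda\varepsilon F-\eta\mu_0|v^\perp|^2+b|v|^2,\qquad b=C\big(\eta d^2+\varepsilon d+\varepsilon\eta+\varepsilon^2/\eta\big).$$
For $d$ below a small fixed $\delta$, and $\varepsilon$ small in terms of $\eta$, we have $C_1b\le\eta\mu_0$. Therefore
$$\mathcal L_0\big(\tfrac12\log F\big)\le\frac{\mathcal L_0F}{2F}\le\Lambda\varepsilon+C_1b.$$
By (5.1), $\int b\,d\pi_\varepsilon\le\varepsilon(C\eta+o(1))$. Choose $\eta$ small, and cut off $\frac12\log F-\log|v|$ as in Step 4 above. ∎

## 6 Behavior as $t\to\infty$

Let $v_t=J_tv$ if $\nu=0$, and $v_t=\theta_t'-\theta_t$ if $\nu=1$. In either case $v_t$ solves a linear equation and never vanishes. For admissible $G$, Itô's formula gives
$$\log|v_t|=\int_0^t\mathcal L_\nu G(\theta_s,v_s)\,ds+\mathcal M_t+O(1). \tag{6.1}$$
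The martingale $\mathcal M_t$ has a bounded integrand, so $\mathcal M_t=o(t)$ almost surely.

**Lemma 6.1.** *If there is a $\Lambda$-expanding metric, training is chaotic at every rate $r\in(0,\Lambda)$.*

*Proof.* Apply Proposition 5.1 with $\Lambda'=r$. Property 1 of Definition 2.3 follows from (6.1) with $\nu=0$ and the ergodic theorem.

For property 2, take $\nu=1$. On the event that $|v_t|\le\delta$ for all large $t$, (6.1) forces $\log|v_t|\to\infty$. This event therefore has probability zero. Next take expectations in (6.1). The moment bounds and the Cauchy–Schwarz inequality give
$$\frac1t\int_0^t\mathbb Ef(\theta_s)\,ds\le O(1/t)+C_\varepsilon'\Big(\frac1t\int_0^t\mathbb P(|v_s|>\delta)\,ds\Big)^{1/2}.$$
The left side has a positive limit, which proves property 2.

For property 3, start the equation for $\zeta$ from an arbitrary point $(\theta,\zeta)$. Call the solution *slow* if $\limsup_t t^{-1}\log|\zeta_t|<r\varepsilon$. Two solutions with the same $\theta$ differ by $J_t(\zeta-\zeta')$, so by property 1 they are almost surely not both slow. For each $\theta$, at most countably many $\zeta$ can therefore be slow with positive probability. By the Markov property, the solution in (1.3) is almost surely not slow if the law of $\zeta_1$ given $\theta_1$ has no atoms.

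We verify this with the usual derivative criterion on Gaussian space [27]. Given $\theta_1$, the law of the path is absolutely continuous with respect to a Brownian bridge. As a functional of the path, $\zeta_1$ has the following derivative in a direction $\phi$:
$$-\int_0^1J_1J_s^{-1}\big(D^2(\nabla V)(\theta_s)[\zeta_s,\phi_s]+\phi_s\big)\,ds.$$
Since $\zeta_0=0$, the kernel is invertible near $s=0$. For every path, the derivative is thus nonzero for some $\phi$ in a fixed countable dense set of smooth functions vanishing at both ends. Each set $\{\zeta_1=\zeta,\ \partial_\phi\zeta_1\ne0\}$ meets every line parallel to $\phi$ in a countable set, and so has Gaussian measure zero. Hence there are no atoms.

The multiplicative ergodic theorem, applied to the linear equation for $(\zeta_t,1)$, shows that its growth rate exists. Thus $\lim_t t^{-1}\log|\zeta_t|\ge r\varepsilon$.

It remains to treat $\partial_\gamma X(\theta_t)=DX(\theta_t)\zeta_t$. If $v_l\ne0$, setting $W_l=0$ shows that the polynomial $\theta\mapsto DX(\theta)v$ is not identically zero. By compactness, there is $c>0$ with the following property. For every unit $v$, the unit ball contains a ball of radius $c$ on which $|DX(\theta)v'|\ge c$ whenever $|v'-v|\le c$.

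Almost surely there are infinitely many integers $k$ with $|\theta_k|\le1\le|\zeta_k|$. For a small fixed $t_0$, if the path stays in $\{|\theta|\le2\}$ during $[k,k+t_0]$, then $|\zeta_{k+t_0}-\zeta_k|\le c|\zeta_k|$. By Girsanov's theorem, the conditional probability that it does so and ends in the ball associated with $\zeta_k/|\zeta_k|$ is bounded below. The conditional Borel–Cantelli lemma gives $|DX(\theta_{k+t_0})\zeta_{k+t_0}|\ge c|\zeta_k|$ infinitely often. ∎

**Lemma 6.2.** *If there is a $\Lambda$-bounded metric and $\Lambda'>\Lambda$, then $\lambda(\varepsilon)\le\Lambda'\varepsilon$ for small $\varepsilon$. If $\Lambda'<0$, training is stable at rate $|\Lambda'|$.*

*Proof.* The bound follows from Proposition 5.2 and (6.1), applied to a basis of initial vectors.

Suppose that $\lambda(\varepsilon)<0$. Let $(\theta_t^*)_{t\in\mathbb R}$ be a stationary solution, with derivative flow $J^*_{s,t}$. The subadditive ergodic theorem in reverse time gives $t^{-1}\log\|J^*_{-t,0}\|\to\lambda(\varepsilon)$. Therefore
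$$\zeta_t^*=-\int_{-\infty}^tJ^*_{s,t}\theta_s^*\,ds$$
converges, and it is a stationary solution of the second equation in (1.3). Convergence in total variation provides a coupling under which $\theta_t=\theta_t^*$ after a finite time. From that time on, $\zeta_t-\zeta_t^*$ solves the homogeneous equation and tends to zero. ∎

**Proof of Theorem 2.4.** Chaos in (a) follows from Proposition 4.6 and Lemma 6.1. The constant $\Lambda$ in Proposition 4.7 is at most $Cn$ in case (a). It is at most $-cN$ when $N/n$ is sufficiently large. Lemma 6.2 then gives the upper bound in (a) and all of (b). ∎

**Proof of Theorem 2.6.** The required metrics are those of Section 4 or, for Theorem 2.5, those of Section 7. The mean $\bar V$ of the $V_j$ equals $V$ near $M$, has the same minimizers, and is quadratic outside a compact set. Section 5 therefore applies to $\bar V$. Fix $\varepsilon$, and let $\pi_\varepsilon$ now denote the Gibbs measure of $\bar V$.

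For small $\tau$, the chain (2.1) has positive transition densities and satisfies a geometric drift condition. It is thus ergodic from every initial point, and the moments of its invariant law $\pi^\tau$ are bounded uniformly in $\tau$ [19].

A one-step Taylor expansion shows that every weak limit point of $\pi^\tau$ as $\tau\to0$ annihilates $\varepsilon\Delta\phi-\nabla\bar V\cdot\nabla\phi$ for all $\phi\in C_c^\infty$. By Echeverría's theorem [28, Theorem 4.9.17], such a probability measure is invariant for the diffusion, so it equals $\pi_\varepsilon$. Hence $\int f\,d\pi^\tau\to\int f\,d\pi_\varepsilon$ for the functions $f$ of Section 5.

The Hessians of the $V_j$ are bounded. For admissible $G$, the increments of $G_k=G(\theta_k,v_k)$ are therefore bounded, and
$$\mathbb E[G_{k+1}-G_k\mid\theta_k,v_k]=\tau\mathcal L_\nu G(\theta_k,v_k)+O\big(\tau^{3/2}(1+|\theta_k|^3)\big),$$
where the implied constant may depend on $\varepsilon$. Summation gives the discrete version of (6.1), with an additional error $O(\sqrt\tau)$ per unit time. The almost sure arguments for properties 1 and 2 in Lemma 6.1, and for the bound in Lemma 6.2, now apply for small $\tau$. ∎

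## 7 Example: the Transition for Three Layers

We prove Theorem 2.5. Here $S=I$. The case $\rho=1$ is contained in Theorem 2.4, so let $m/n\to\mu=\rho-1>0$.

### 7.1 Reduction to three dimensions

For $v\in T$ and $l=1,2$, let $a_l$ be the upper $n\times n$ block of $\dot U_l$, which is skew, and let $b_l$ be its lower block. Both are zero for $l=0,3$. Put
$$f_0=|a_1|^2+|a_2|^2,\qquad f_1=|a_1-a_2|^2,\qquad f_2=|b_1|^2+|b_2|^2.$$
Then $|v|^2=f_0+f_1+2f_2$. We identify quadratic forms with symmetric operators.

The operator $\mathcal A$ depends only on $M$. It commutes with the stabilizer, with conjugation by $O(n)$, and with the reflection $(W_1,W_2,W_3)\mapsto(W_3^\top,W_2^\top,W_1^\top)$. The forms invariant under these symmetries are spanned by $f_0,f_1,f_2$, so $\mathcal A$ preserves this span.

These forms are scalar on each of the subspaces
$$\{a_1=a_2,\ b=0\},\qquad\{a_1=-a_2,\ b=0\},\qquad\{a=0\},$$
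whose dimensions are asymptotic to $n^2(\frac12,\frac12,2\mu)$. In the corresponding coordinates,
$$f_0=(1,\tfrac13,0),\qquad f_1=(0,\tfrac23,0),\qquad f_2=(0,0,\tfrac12).$$

### 7.2 Computation of the operator

Write $\approx$ for equality up to $O(|v|^2)$. Split $Z_r$ into blocks $Z_r^{11},Z_r^{12},Z_r^{21},Z_r^{22}$, and let $Y',Y''$ be the upper and lower blocks of $Y_1$.

First apply (4.5) to $U_1$. In (4.6),
$$\omega_1^0=\sum_rk_r\operatorname{skew}(U_r^\top Z_rU_{r-1}),\qquad k=(\tfrac23,-\tfrac13,-\tfrac13),$$
where $\operatorname{skew}A=(A-A^\top)/2$. The derivative of (4.6) has lower block $R_1+b_1(\omega_1^0-Y')$. Its upper block is
$$\begin{aligned}&\tfrac12\sum_rk_r\big[(a_1-a_r)Z_r^{11}-(a_1-a_{r-1})(Z_r^{11})^\top+Z_r^{11}a_{r-1}-(Z_r^{11})^\top a_r\big]\\&\qquad+\sum_rk_r\operatorname{skew}(b_r^\top Z_r^{21}+Z_r^{12}b_{r-1})-b_1^\top Y''.\end{aligned}$$
Two terms that use the same Gaussian block on different sides, or with different transposition, have covariance $O(|v|^2)$. Here we use that the $a_l$ are traceless. Up to $O(|v|^2)$, the second moments of the lower and upper blocks are therefore
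$$\frac m4(|a_2|^2+|b_2|^2)+\frac n3|b_1|^2\quad\text{and}\quad\frac n{18}\big(5|a_1|^2+|a_2|^2+f_1+5|b_1|^2+2|b_2|^2\big).$$
The diagonal entries in (4.7) equal $m/2+(n-1)/3$. Adding the reflected expression for $U_2$ gives
$$\mathcal A(f_0+f_2)\approx\frac n9f_1+\frac{7n}{18}f_2-\frac m4(f_0+f_2). \tag{7.1}$$

Next apply (4.5) to $\Pi=U_1U_1^\top$, for which $|\partial_v\Pi|^2=2|b_1|^2$. By (4.3), $\Delta(\Pi\circ\Phi)=nI-N\Pi$ on $M$. By (4.6), $D(\Pi\circ\Phi)Z$ is $(I-\Pi)Y_1U_1^\top$ plus its transpose. The derivative of the first summand is
$$\begin{pmatrix}-b_1^\top Y''&0\\R_1-Y''a_1-b_1Y'&Y''b_1^\top\end{pmatrix}.$$
It follows that
$$\mathcal A(2|b_1|^2)\approx\frac m2(|a_1|^2+f_1+|b_2|^2)+(2n+m)|b_1|^2-2N|b_1|^2.$$
Adding the reflected expression and halving gives
$$\mathcal Af_2\approx\frac m4(f_0+2f_1-f_2). \tag{7.2}$$

Finally, Lemma 4.3 gives $n^{-3}\operatorname{tr}\mathcal AI\to\frac1{18}+\frac\mu3-\frac{\mu^2}2$. By self-adjointness, (7.1) and (7.2) determine the inner products of $\mathcal AI$ with $f_0+f_2$ and with $f_2$. These three conditions yield
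$$n^{-1}\mathcal AI\to\Big(\frac1{18},\ \frac1{18}-\frac{2\mu}3,\ \frac13-\frac\mu4\Big).$$
We now know $\mathcal A$ on a basis. In the three coordinates,
$$n^{-1}\mathcal A\to\begin{pmatrix}-\frac1{36}-\frac\mu2&\frac1{12}&\frac\mu2\\[2pt]\frac1{12}&-\frac1{36}-\frac{3\mu}2&\frac{5\mu}6\\[2pt]\frac18&\frac5{24}&-\frac\mu4\end{pmatrix}. \tag{7.3}$$

### 7.3 Proof of Theorem 2.5

The matrix (7.3) has positive off-diagonal entries. Its largest eigenvalue $\Lambda(\mu)$ therefore has a positive eigenvector. This defines $q\in\mathcal Q$, with condition number independent of $n$, such that $\mathcal Aq=n(\Lambda(\mu)+o(1))q$ in each coordinate.

If $\Lambda(\mu)>0$, Lemmas 4.5 and 6.1 give chaos. If $\Lambda(\mu)<0$, then (4.1) and Lemma 6.2 give stability.

The matrix is self-adjoint for the weights $(\frac12,\frac12,2\mu)$, and its last diagonal entry is negative. Hence $\Lambda(\mu)$ has the sign of the largest eigenvalue of the Schur complement
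$$\begin{pmatrix}\frac29-\frac\mu2&\frac12\\[2pt]\frac12&\frac23-\frac{3\mu}2\end{pmatrix}.$$
That eigenvalue is positive at $\mu=0$ and strictly decreasing. It vanishes at the positive root of $81\mu^2-72\mu-11=0$, which is $(4+3\sqrt3)/9=\rho_*-1$. ∎

## Appendix A: Calculations for the Second Fundamental Form

Let $i,j,k$ be distinct, with $i\le n$. Let $a,b\in\mathfrak m$ be supported on $\{i,j\}$ and $\{i,k\}$, with $(a_l)_{ij}=\alpha_l$ and $(b_l)_{ik}=\beta_l$. Let $\mathsf x_l$ and $\mathsf y_l$ be the coordinate vectors of the entries $(k,j)$ and $(j,k)$ of layer $l$, where these entries exist, and let $\Theta_{jk}$ be their span. Direct multiplication gives
$$ba\theta_*=\sum_{l=1}^L\big[-\beta_l(s_j\alpha_l-s_i\alpha_{l-1})\,\mathsf x_l+\beta_{l-1}(s_i\alpha_l-s_j\alpha_{l-1})\,\mathsf y_l\big]. \tag{A.1}$$
The tangent vectors in $\Theta_{jk}$ are
$$\sum_{l=1}^L\big[-(s_jz_l-s_kz_{l-1})\,\mathsf x_l+(s_kz_l-s_jz_{l-1})\,\mathsf y_l\big],\qquad z_0=z_L=0. \tag{A.2}$$
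Thus $\mathrm{II}(\alpha,\beta)=0$ exactly when (A.1) equals (A.2) for some $z$. We write $\mathbf e_l$ for the standard basis of $\mathbb R^{L-1}$.

**Lemma A.1.**

*(a) Let $j,k\le n$. If $\mathcal U\subset T_{ij}$ and $\mathcal W\subset T_{ik}$ are nonzero subspaces with $\mathrm{II}(\mathcal U,\mathcal W)=0$, then $\dim\mathcal U+\dim\mathcal W\le L-2$.*

*(b) Let $j\le n<k$. If $\beta\in T_{ik}$ and $\mathrm{II}(T_{ij},\beta)=0$, then $\beta=0$.*

*(c) In all cases, $\mathrm{II}(T_{ij},T_{ik})$ spans $T^\perp\cap\Theta_{jk}$.*

*Proof.* (a) Suppose that $\mathrm{II}(\alpha,\beta)=0$ and that both vectors vanish below the index $l$. Comparing the coefficients of $\mathsf y_1,\dots,\mathsf y_l$ gives $z_1=\dots=z_l=0$. The coefficient of $\mathsf x_l$ then gives $\alpha_l\beta_l=0$. So vectors of $\mathcal U$ and $\mathcal W$ never have the same first nonzero index. Arguing from the other end, they never have the same last nonzero index.

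A subspace of dimension $u$ has exactly $u$ first indices. Hence $\dim\mathcal U+\dim\mathcal W\le L-1$. If equality holds, the two sets of first indices partition $\{1,\dots,L-1\}$.

By symmetry, assume that $L-1$ is a first index of $\mathcal U$, and let $l$ be the largest first index of $\mathcal W$. Then $\mathcal U$ contains $\mathbf e_{l+1},\dots,\mathbf e_{L-1}$. The statement on last indices forces all vectors of $\mathcal W$ to vanish above $l$, so $\mathbf e_l\in\mathcal W$. For $\alpha=\mathbf e_{l+1}$ and $\beta=\mathbf e_l$, the vector (A.1) is $s_i\mathsf y_{l+1}$. It is not of the form (A.2), since vanishing of all the $\mathsf x$ coefficients forces $z=0$. This is a contradiction.

(b) Here $s_k=0$. Comparing the coefficients of $\mathsf x_l$ and $\mathsf y_{l+1}$, and eliminating $z_l$, gives $\beta_l(\alpha_{l+1}-\alpha_{l-1})=0$. Since $L\ge3$, for each $l$ we can choose $\alpha$ so that the bracket is nonzero.

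(c) For $2\le l\le L-1$, the choices $(\alpha,\beta)=(\mathbf e_{l-1},\mathbf e_l)$ and $(\mathbf e_l,\mathbf e_{l-1})$ give $s_i\mathsf x_l$ and $s_i\mathsf y_l$. These span $\Theta_{jk}$ if $j,k>n$.

Otherwise we may assume $j\le n$. The choices $\alpha=\beta=\mathbf e_1$ and $\alpha=\beta=\mathbf e_{L-1}$ add $\mathsf x_1$ and $\mathsf y_L$ to the span, which is enough if $k>n$. If $k\le n$, the tangent vectors with $z=\mathbf e_1$ and $z=\mathbf e_{L-1}$ add $\mathsf y_1$ and $\mathsf x_L$. In every case, the vectors (A.1) and (A.2) together span $\Theta_{jk}$. ∎

**Lemma A.2.** *If $n\ge3$, then $|\Gamma_\xi|^2\ge cn|\xi|^2$ for every $\xi\in T^\perp$.*

*Proof.* The quadratic form $|\Gamma_\xi|^2$ is invariant under conjugation by sign matrices. It therefore splits over the spaces $\Theta_{jk}$ and the space of diagonal layers.

Let $\xi\in T^\perp\cap\Theta_{jk}$. By Lemma A.1(c) and compactness in $(s_i,s_j,s_k)$, the block of $\Gamma_\xi$ from $T_{ij}$ to $T_{ik}$ has norm at least $c|\xi|$. There are at least $n-2$ choices of $i$.

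Now let $\xi$ be diagonal, with entries $\xi_{l,i}$, and put $u_{l,i}=s_i(\xi_{l,i}+\xi_{l+1,i})$. On $T_{ij}$, the quadratic form of $\Gamma_\xi$ is
$$\langle\xi,a^2\theta_*\rangle=-\sum_{l=1}^{L-1}(u_{l,i}+u_{l,j})\alpha_l^2+2\sum_{l=2}^{L-1}(s_j\xi_{l,i}+s_i\xi_{l,j})\alpha_l\alpha_{l-1}.$$
Thus $|\Gamma_\xi|^2$ is at least $c$ times the sum of the squares of these coefficients over all pairs.

Apply the inequality $\sum_{i<j\le n}(x_i+x_j)^2\ge(n-2)\sum_ix_i^2$ to $x_i=u_{l,i}$, and to $x_i=\xi_{l,i}/s_i$ for $2\le l\le L-1$. Since $L\ge3$, these quantities control every $\xi_{l,i}$ with $i\le n$. The remaining entries have $j>n$ and $2\le l\le L-1$. Each of them appears through the coefficient $s_i\xi_{l,j}$ for all $n$ choices of $i$. ∎
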